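# How Many Outliers Can Partial Wasserstein Registration Tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much uniform clutter can be removed by partial Wasserstein (PW) registration, and by any registration method. Two noise-free samples of size $n$ are drawn independently from an unknown Lipschitz graph in $\mathbb R^3$. One is moved rigidly and mixed with Poisson outliers of intensity $N\le n^3$.

For surfaces that are quantitatively asymmetric, we show that exact PW minimization with unit masses breaks down at $N=n^{9/4}$, up to logarithmic factors. No deterministic choice of the mass or distance threshold raises this worst-case limit. Giving each source point an integer mass $\kappa$ with $C\log n\le\kappa\le n$ moves it to $n^{9/4}\kappa^{1/4}$, again up to logarithms.

The limit for arbitrary methods is $n^{5/2}/\log n$, up to constants. Between $n^2$ and this limit the minimax pose error is $\Theta(N/n^3)$. A coarse-to-fine PW estimator with heavy source points attains it, given $N$ and the asymmetry constant.

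## 1 Introduction

Point set registration seeks a transformation that aligns a source set with a reference set. When the reference contains outliers, only part of it should be matched. Wang, Xue, Lei, Jörnsten and Xia [1] do this by minimizing a PW discrepancy. Their method, PWAN, gives every point unit mass and limits either the transported mass $m$ or the transport distance $h$.

The main appeal of PWAN is robustness. In the toy example of [1, Sec. 5.2.1], the true pose remains the global minimizer however many outliers are added. That example contains an exact copy of the source, so the true pose costs nothing. Two scans of a surface generally share no points. The true pose then has a positive cost, and dense clutter can undercut it.

We ask where this happens, and whether another method could go further. As in the noise experiment of [1, Sec. 5.2.2], we sample both sets from a surface and add uniform outliers to the reference. We consider rigid motions and exact global minimizers, so the limits we find belong to the objective and not to its neural approximation.

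The following intuition explains the exponent. With unit masses, a source point only reaches its nearest reference points, at distance about $r=N^{-1/3}$. At the true pose, about $n^2r^2$ inliers are that close to the source. The clutter causes fluctuations of order $\sqrt n$ on the same scale, and the two quantities balance at $N=n^{9/4}$. Inliers farther away still carry information, but unit masses cannot collect it.

Our contributions are the following. The upper bounds require the asymmetry conditions of Sec. 4.

- **The limit of PW registration.** With source mass $\kappa\le n$, both PW objectives fail once $N\ge n^{9/4}\kappa^{1/4}\log^{18}n$. This holds on every surface, including smooth ones, unless the threshold admits only polylogarithmically many pairs. Such thresholds fail in the worst case (Theorem 1).
- **Tightness.** Up to logarithms, the bound is attained for $\kappa=1$ by the choice $m=n$ of [1], and for $C\log n\le\kappa\le n$ by a suitable $h$ (Theorem 2).
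- **The limit of all methods.** We obtain the minimax error in the table below, and attain the upper bounds with a reweighted PW objective (Theorems 3 and 4).

| Clutter intensity | Minimax pose error |
|---|---|
| $N\le n^2$ | $1/n$, up to a factor $\log^{3/2}n$ |
| $n^2\le N\le c\,n^{5/2}/\log n$ | $\Theta(N/n^3)$ |
| $N\ge C\,n^{5/2}/\log n$ | $\Theta(1)$ |

For example, at $N=n^{2.4}$ the unit-mass objective misses the pose by a constant, although error $O(n^{-0.6})$ is achievable.

Sec. 2 discusses earlier work and Sec. 3 recalls the PW discrepancies. Sec. 4 states the results and Sec. 5 concludes. The appendix contains all proofs.

## 2 Related Works

### 2.1 Robust Transport and Registration

PW discrepancies come from optimal partial transport [2], [3]. Nietert, Cummings and Goldfeld [4] analyze robust transport when an adversary corrupts a fraction of a distribution. In our problem the outliers are random, and they outnumber the inliers by a power of $n$.

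Recent transport-based registration methods evaluate outlier tolerance experimentally [5]. Wu, Khoo and Wang [6] go beyond a constant outlier fraction in a model with corresponding inliers. Our two samples have no corresponding points. We know of no earlier clutter threshold or minimax rate for this setting.

### 2.2 Objects in Random Clutter

Grimson and Huttenlocher [7] estimate the chance that clutter matches a given model. Arias-Castro, Donoho and Huo [8] and Arias-Castro, Efros and Levi [9] detect unknown curves and surfaces in uniform clutter from a single point set. For Lipschitz graphs in $\mathbb R^3$, the scan test of [9, Sec. 3.1] works up to $N$ of order $n^{3/2}$. Our problem supplies a clean second sample and asks for the pose.

The score in our optimal estimator is a scan statistic, related to kernel correlation [10]. The lower bounds use the classical mixture and two-point methods [11]. Lemma 4 adapts Kane's argument for unions of monotone functions [12] to local events of a Poisson process.

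## 3 Preliminaries on PW Discrepancies

Let $X$ be the reference set, $Y$ a source set of $n$ points, and $g$ a rigid motion. Give each point of $X$ mass $1$ and each point of $gY$ an integer mass $\kappa\ge1$. The registration method of [1] uses $\kappa=1$.

A *packing* is a set $\pi\subset X\times Y$ that uses each $x$ at most once and each $y$ at most $\kappa$ times. A source point used $\kappa$ times is *full*. Transportation polytopes are integral, so for integer $m\le\kappa n$ the two discrepancies of [1] are

$$
\mathcal L_{M,m}(g)=\min_{|\pi|=m}\sum_{(x,y)\in\pi}|x-gy|,\qquad
\mathcal L_{D,h}(g)=\min_{\pi}\sum_{(x,y)\in\pi}\bigl(|x-gy|-h\bigr).
$$

We treat them together through the score

$$
\Phi_{m,h}(g;X)=\max_{|\pi|\le m}\sum_{(x,y)\in\pi}\bigl(h-|x-gy|\bigr).
$$

Let $V(g,h)=\{x:\operatorname{dist}(x,gY)<h\}$. Three properties follow directly from the definitions.

**(P1)** The score is increasing in $X$ and depends only on $X\cap V(g,h)$. Adding one point raises it by at most $h$.

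**(P2)** We have $\mathcal L_{D,h}=-\Phi_{\kappa n,h}$. If an optimal packing for $\Phi_{m,h}$ has $m$ pairs, then $\mathcal L_{M,m}=mh-\Phi_{m,h}$. If moreover $m=\kappa n$, then $\mathcal L_{D,h'}=\mathcal L_{D,h}-(h'-h)m$ for all $h'\ge h$.

**(P3)** An optimal packing has no pair longer than $h$. If it has fewer than $m$ pairs, it uses every reference point at distance less than $h$ from a source point that is not full. In that case some ball of radius $h$ centered in $gY$ contains at most $\kappa$ times as many points of $X$ as the concentric closed ball of radius $2h$ contains points of $gY$.

## 4 Main Results

### 4.1 Problem Formulation

Let $\mathcal F$ be the set of 1-Lipschitz functions $\varphi:[0,1]^2\to[-1,1]$. Write $S$ for the graph of $\varphi$, and $\mu$ for the law of $(u,\varphi(u))$ with $u$ uniform. Every ball of radius $s$ has $\mu$-measure at most $\pi s^2$.

Let $G$ be the set of motions $y\mapsto Ay+t$ with $A\in SO(3)$ and $|t|\le1$. For rigid motions put

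$$
d(g,g')=\max_{|y|\le2}|gy-g'y|,\qquad \|g\|=d(g,\mathrm{id}).
$$

For unknown $\varphi\in\mathcal F$ and $g^*\in G$, draw independently:

- the source $Y$, consisting of $n$ samples from $\mu$;
- the inliers $I$, consisting of $n$ samples from $g^*_\#\mu$;
- the clutter $Z$, a Poisson process of intensity $N\le n^3$ on $\Omega=[-4,4]^3$.

We observe $Y$ and $X=I\cup Z$. The cube $\Omega$ contains the unit neighborhood of $gS$ for every $g\in G$. Minimizers are taken over $G$ unless stated otherwise.

Throughout, $\ell=\log n$, $n$ is large, and $c,C$ are positive constants that may change between occurrences. "With high probability" (w.h.p.) means with probability $1-o(1)$. All tuning parameters are deterministic and may depend on $n$ and $N$.

A pose cannot be recovered if the surface slides along itself. We measure this by the *overlap*

$$
\omega(g,s)=\mu\{y:\operatorname{dist}(gy,S)\le s\}.
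$$

**Definition 1.** A surface is *$K$-rigid* if $\omega(g,\|g\|/K)\le\eta:=10^{-5}$ for every rigid motion $g\ne\mathrm{id}$.

Let $\varphi_0(u)=(u_1^3+2u_2^3+u_1u_2)/20$, and let $\mathcal F_0$ consist of the functions $\varphi_0+\psi$ with $|\psi|\le\tau$ and $\operatorname{Lip}(\psi)\le\tau$.

**Lemma 1.** There are $\tau\in(0,1/2]$ and $K_0$ such that every surface in $\mathcal F_0$ is $K_0$-rigid. The surface $\varphi_0$ satisfies $\omega(g,s)\le C(s/\|g\|)^{1/9}$.

We fix this $\tau$. Our worst-case lower bounds use only $\mathcal F_0$, so they apply to the class of $K$-rigid surfaces for every $K\ge K_0$.

### 4.2 The Limit of PW Registration

**Theorem 1.** Fix $\rho\in(0,1/5]$. Let $g^*=\mathrm{id}$, $1\le\kappa\le n$ and $N\ge n^{9/4}\kappa^{1/4}\ell^{18}$. Consider $\mathcal L_{M,m}$ with $1\le m\le\kappa n$, or $\mathcal L_{D,h}$ with $h>0$.

(a) Suppose that $m\ge\ell^{25}$, respectively $nNh^3\ge\ell^{25}$. For every $\varphi\in\mathcal F$, the probability that some minimizer is within $\rho$ of $g^*$ is at most $10\rho+o(1)$.

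(b) For each remaining $m$ or $h$, there is $\varphi\in\mathcal F_0$ for which the probability that all minimizers are within $\rho$ of $g^*$ is at most $10\rho+o(1)$.

The proof shows that the inliers help less than a slight increase in the clutter intensity, and that such an increase barely changes the law of the optimal value.

**Theorem 2.** (a) Fix $\rho,\gamma,C_0>0$, and suppose that $\omega(g,s)\le C_0s^\gamma$ for all $s>0$ and $\|g\|\ge\rho$. Let $\kappa=1$ and $N\le n^{9/4}\ell^{-22}$. Then w.h.p. every minimizer of $\mathcal L_{M,n}$ is within $\rho$ of $g^*$.

(b) Let the surface be $K$-rigid, $C\ell\le\kappa\le n$ and $N\le c\,n^{9/4}\kappa^{1/4}/\ell$. Put $h=\min\{n^{-1/2},c(\kappa/N)^{1/3}\}$. Then w.h.p. every minimizer of $\mathcal L_{D,h}$ is within $2Kh$ of $g^*$.

By Lemma 1, the surface $\varphi_0$ satisfies the hypotheses of both parts, with $\rho$ arbitrarily small.

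### 4.3 The Limit of All Methods

**Theorem 3.** Let $\hat g$ be any estimator based on $(X,Y)$.

(a) Fix $\rho\in(0,1/5]$. If $N\ge Cn^{5/2}/\ell$, there are $\varphi\in\mathcal F_0$ and $g^*\in G$ with
$$
P\bigl(d(\hat g,g^*)\le\rho\bigr)\le10\rho+o(1).
$$

(b) If $N\le n^{5/2}$, there are $\varphi\in\mathcal F_0$ and $g^*\in G$ with
$$
P\Bigl(d(\hat g,g^*)\ge c\bigl(N/n^3+n^{-1}\ell^{-3/2}\bigr)\Bigr)\ge1/3.
$$

### 4.4 An Optimal Estimator

If no ball of radius $h$ contains more than $\kappa$ reference points, every reference point in $V(g,h)$ can be sent to its nearest source point. Then

$$
\mathcal L_{D,h}(g)=-hT_h(g),\qquad T_h(g)=\sum_{x\in X}\bigl(1-\operatorname{dist}(x,gY)/h\bigr)_+ .\tag{1}
$$

Take $\kappa=n$ and $h_j=2^{-j}n^{-1/2}$. Let $\hat g_0$ minimize $\mathcal L_{D,h_0}$ over $G$. For $j\ge1$, let $\hat g_j$ minimize $\mathcal L_{D,h_j}$ over $\{g\in G:d(g,\hat g_{j-1})\le2Kh_{j-1}\}$. Return $\hat g_j$ for the last $j$ with $h_j\ge D(N/n^3+1/n)$.

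**Theorem 4.** For every $K$ and $\varepsilon>0$ there is $D$ with the following property. If the surface is $K$-rigid and $N\le cn^{5/2}/\ell$, then for large $n$ the output $\hat g$ satisfies

$$
P\Bigl(d(\hat g,g^*)\le4KD\,(N/n^3+1/n)\Bigr)\ge1-\varepsilon .
$$

Theorems 3 and 4 give the table in Sec. 1.

## 5 Conclusion

With unit masses, PW registration of asymmetric surfaces tolerates clutter of intensity $n^{9/4}$, up to logarithms. This is about $n^{1/4}$ below the statistical limit. Increasing the source mass closes the gap, and shrinking the distance threshold then gives the minimax error for $N\ge n^2$.

The results are asymptotic, and we have not optimized the logarithmic powers. We do not treat measurement noise, data-dependent thresholds or the convergence of adversarial training. Theorem 1(a) covers smooth surfaces, but the minimax limit over smooth classes is left open.

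## Appendix: Theoretical Results

We use the Chernoff, Bernstein and bounded-difference inequalities [13], and the multivariate Mecke formula for Poisson processes [14]. A ball of radius $r$ in $G$ has an $\epsilon$-net of size $(Cr/\epsilon)^6$ for $\epsilon\le r$.

### A.1 Rigid Surfaces and Point Counts

**Proof of Lemma 1.** Let $P(x)=x_3-\varphi_0(x_1,x_2)$ and $q_g(u)=P(g(u,\varphi_0(u)))$. The polynomial $q_g$ has degree at most $9$.

We first show that $q_g\equiv0$ forces $g=\mathrm{id}$. In that case $P\circ g=\lambda P$ for a constant $\lambda$, so $A$ multiplies the form $x_1^3+2x_2^3$ by $\lambda$. On the unit sphere, the absolute value of this form is largest exactly at $\pm e_2$. The form is invariant under translation exactly along $e_3$. Hence $\lambda=\pm1$, $Ae_2=\lambda e_2$, $Ae_3=\pm e_3$ and $Ae_1=\lambda e_1$. Comparing quadratic terms gives
$$
3t_1x_1^2+6t_2x_2^2+x_1x_2=\lambda x_1x_2 .
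$$
Thus $\lambda=1$ and $t_1=t_2=0$, and the remaining terms give $g=\mathrm{id}$.

The derivative of $g\mapsto q_g$ at the identity is injective. Otherwise a nonzero infinitesimal motion would be tangent to $\{P=0\}$, and its flow would preserve that surface. By compactness, $\sup_{[0,1]^2}|q_g|\ge c\|g\|$ for $\|g\|\le20$.

The Remez inequality [15] states that a polynomial $q$ of degree at most $9$ satisfies $\sup_{[0,1]^2}|q|\le(8/|E|)^9\sup_E|q|$ for measurable $E\subset[0,1]^2$. If $s\le\|g\|\le20$ and $\operatorname{dist}(g(u,\varphi_0(u)),S)\le s$, then $|q_g(u)|\le Cs$. This proves the overlap bound in that range. The bound is trivial for $s\ge\|g\|/4$. For $\|g\|>20$ and $s<\|g\|/4$, the overlap is zero.

Now let $\varphi=\varphi_0+\psi$. Take points $y,y'$ of its graph above $u,u'$, with $|gy-y'|\le s\le\|g\|$. Let $y_0,y_0'$ be the corresponding points of the graph of $\varphi_0$. Then
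$$
gy_0-y_0'=(gy-y')-\psi(u)(Ae_3-e_3)+(\psi(u')-\psi(u))e_3 .
$$
Since $|u-u'|\le2\|g\|$, this vector has length at most $s+3\tau\|g\|$. Hence $\omega_\varphi(g,\|g\|/K_0)\le C(1/K_0+3\tau)^{1/9}$, which is at most $\eta$ for suitable $K_0$ and $\tau$. ∎

Write $\omega^*(g,s)=\omega((g^*)^{-1}g,s)$, and note that $\|(g^*)^{-1}g\|=d(g,g^*)$.

**Lemma 2.** Let $s\in[n^{-2},1/2]$. W.h.p. the following hold for all $g\in G$ and all balls $B$ of radius $s$.

(a) $|Y\cap B|$ and $|I\cap B|$ are at most $C(ns^2+\ell)$, and $|Z\cap B|\le C(Ns^3+\ell)$. If $B\subset\Omega$, then $|Z\cap B|\ge cNs^3-C\ell$.

(b) $|Z\cap V(g,s)|\le C(nNs^3+\ell)$. If $s\le n^{-1/2}$, then $|Z\cap V(g,s)|\ge cnNs^3/\ell-C\ell$.

(c) $|I\cap V(g,s)|\le Cns^2\bigl(n\,\omega^*(g,2s)+\ell\bigr)+C\ell$. In particular, this count is at most $C(n^2s^2+\ell)$.

**Proof.** Take nets of mesh $s/2$ for the centers and the motions. They have polynomial size. Each set in the statement lies between the sets of radii $s/2$ and $3s/2$ at a net point. Chernoff's inequality and a union bound give (a).

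For (b), apply the same argument conditionally on $Y$. The lower bound uses $|V(g',s/2)|\ge cns^3/\ell$, which holds because, by (a), each point lies in at most $C\ell$ of the balls.

For (c), let $g'$ be a net point within $s/2$ of $g$. Chernoff's inequality shows that at most $C(n\omega^*(g,2s)+\ell)$ balls of $V(g',3s/2)$ meet $g^*S$. Each has inlier probability at most $Cs^2$. Apply Chernoff's inequality again, conditionally on $Y$. ∎

**Lemma 3.** Let $s\le n^{-1/2}$. With probability at least $1-C/(ns)^2$, there are at least $n^2s^2/72$ disjoint pairs $(x,y)\in I\times Y$ with $|x-g^*y|\le s$.

**Proof.** Divide $[0,1]^2$ into $q=\lceil2/s\rceil^2\ge4n$ equal squares. The part of $S$ above a square has diameter at most $s$. A square is occupied by both samples with probability at least $(n/2q)^2$, and these events are pairwise negatively correlated. Their count has mean at least $n^2s^2/36$ and variance at most its mean. Chebyshev's inequality finishes the proof. ∎

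### A.2 Random Surfaces and the Proof of Theorem 3

Let $\delta_k=2^{-k}n^{-1/2}$ for $k\ge0$. Given weights $w_k\ge0$ with sum at most $1$, define

$$
\psi(u)=\frac\tau4\sum_{k\ge0}w_k\delta_k\sum_{v\in\delta_k\mathbb Z^2}\xi_{k,v}\bigl(1-|u-v|_\infty/\delta_k\bigr)_+ .
$$

The coefficients $\xi_{k,v}$ are independent, with density $b(t)=\cos^2(\pi t/2)$ on $[-1,1]$. On a grid square, only four tents of that level are nonzero. Hence $\operatorname{Lip}(\psi)\le\tau$ and $|\psi|\le\tau n^{-1/2}$, so $\varphi_0+\psi\in\mathcal F_0$. It suffices to prove lower bounds on average over this prior.

Given a set $F$ of at most $2n$ locations, define the *level* of $u\notin F$ as the least $k$ with $2\delta_k\le\operatorname{dist}_\infty(u,F)$. Then

$$
\operatorname{area}\{u\in[0,1]^2:u\text{ has level }k\}\le128\cdot4^{-k}.\tag{2}
$$

At this level, the tent with center nearest to $u$ is at least $1/2$ at $u$ and vanishes on $F$. We call it the *private tent* of $u$. Condition on all other coefficients. If $w_k>0$, this shows:

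**(P4)** Given the heights on $F$, the height at $u$ has a density that is a mixture of translates of $b(\cdot/a')/a'$, where $a'\ge a(u):=\tau w_k\delta_k/8$. In particular, the density is at most $1/a(u)$.

**Proof of Theorem 3(a).** Take $w_k=2^{-k/2}/4$. By (2), $\int du/a(u)\le C\sqrt n$ for every $F$.

Let $g^*$ be a vertical translation, and let $p_j$ be the joint density of $j$ inliers given $Y$. Bound each successive conditional density by (P4). Integrating out the locations in reverse order gives

$$
\int p_j^2=E\bigl[p_j(x_1,\dots,x_j)\mid Y\bigr]\le(C\sqrt n)^j .
$$

By Mecke's formula, the likelihood ratio of $I\cup Z$ against $Z$, given $Y$, is $N^{-n}\sum p_n(x_1,\dots,x_n)$. The sum runs over ordered tuples of distinct observed points. For two translations, with densities $p_j,p_j'$ and ratios $\mathsf r,\mathsf r'$, the same formula gives

$$
E_Z[\mathsf r\,\mathsf r']=\sum_{j=0}^n\binom nj^2j!\,N^{-j}\int p_jp_j' ,
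$$

where the term $j=0$ equals $1$. For equal translations this is at most $\exp(Cn^{5/2}/N)$, which is at most $n^{1/4}$ when the constant in the theorem is large enough. For translations differing by at least $3n^{-1/2}$, the supports are disjoint and the expression equals $1$.

Let $J=\lfloor1/(5\rho)\rfloor\ge1/(10\rho)$. For $0\le i<J$, mix uniformly over the vertical translations by
$$
5\rho i+3kn^{-1/2},\qquad k\in\mathbb Z,\quad 0\le3kn^{-1/2}\le\rho .
$$
Each mixture has at least $\rho\sqrt n/3$ components. Its $\chi^2$-divergence from the law of $(Y,Z)$ is therefore at most $3n^{-1/4}/\rho=o(1)$.

The $\rho$-neighborhoods of the $J$ groups of translations are disjoint. Under the law of $(Y,Z)$, the estimator lands in one of them with probability at most $1/J$. Under the corresponding mixture, its success probability is at most $1/J+o(1)$. ∎

**Proof of Theorem 3(b).** We compare $g^*=\mathrm{id}$ with translation by $\delta e_3$. If the two laws of the data have total variation distance at most $1/3$, then one of the two hypotheses gives error at least $\delta/3$ with probability at least $1/3$. We obtain the two terms separately.

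*The term $N/n^3$.* Let $N>0$. Let $\delta=\delta_{k_0}$ be the largest scale not exceeding $cN/n^3$, and take $w_k=2^{-|k-k_0|/4}/12$.

If a point with density $p$ is added to $Z$, the result has likelihood ratio $N^{-1}\sum_{x\in Z}p(x)$. By Cauchy–Schwarz, replacing $p$ by $p'$ changes its law by at most $\|p-p'\|_2/\sqrt N$ in total variation.

Shift the inliers one at a time. At each step, condition on $Y$ and on the unshifted positions of the other inliers. Let $p$ be the conditional density of the current inlier. Since $b$ is Lipschitz and compactly supported, (P4) and (2) give

$$
\begin{aligned}
\|p(\cdot-\delta e_3)-p\|_2^2
&\le C\sum_k4^{-k}w_k^{-3}\delta_k^{-1}\min\{1,\delta^2/\delta_k^2\}\\
&=Cn\delta\sum_k2^{-|k-k_0|}w_k^{-3}\le Cn\delta .
\end{aligned}
$$

The $n$ steps cost at most $C\sqrt{n^3\delta/N}\le1/3$ in total.

*The term $n^{-1}\ell^{-3/2}$.* Let $k_1=\lceil\log_4(n\ell)\rceil$, and use the *flat weights*: $w_k=1/(k_1+1)$ for $k\le k_1$, and $w_k=0$ otherwise.

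Condition on all $2n$ horizontal locations. Define the level of each inlier relative to the other $2n-1$ locations. By (2), all these levels are at most $k_1$ w.h.p.

Changing the coefficient of each inlier's private tent by at most $\delta/a(u_i)$ raises every inlier by exactly $\delta$ and leaves $Y$ fixed. Since $\sqrt b$ is Lipschitz, the squared Hellinger distance between the two coefficient laws is at most $C\delta^2\sum_ia(u_i)^{-2}$. By (2), the expectation of this bound, restricted to levels at most $k_1$, is at most $C\delta^2n^2\ell^3$. Taking $\delta=cn^{-1}\ell^{-3/2}$ makes the total variation at most $1/3$. ∎

### A.3 The Proof of Theorem 1

The next lemma is the adaptation of Kane's argument [12, Prop. 3].

**Lemma 4.** Let $Z,Z'$ be independent Poisson processes on $\Omega$ with intensities $N$ and $\lambda N$. Let $E=E_1\cup\dots\cup E_T$, where $E_i$ is an increasing event determined by the points in a set $V_i\subset\Omega$ with $N|V_i|\le\Lambda'$. For $1\le p\le1/\lambda$,

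$$
P(Z\cup Z'\in E)\le P(Z\in E)+\exp\Bigl(\frac{\log(T+1)}p+p\lambda^2\Lambda'\Bigr)-1 .
$$

**Proof.** Let $F_i=E_i\setminus\bigcup_{j<i}E_j$. Deleting points outside $V_i$ preserves $E_i$ and cannot create an earlier event. Thus

$$
P(Z\cup Z'\in F_i)\le P\bigl(Z\cup(Z'\cap V_i)\in F_i\bigr)=E[\mathbf 1_{F_i}(Z)\,\mathsf r_i],
$$

where $\mathsf r_i=(1+\lambda)^{|Z\cap V_i|}e^{-\lambda N|V_i|}$. Put $\mathsf r_0=1$. Since the $F_i$ are disjoint, summing gives the bound $P(Z\in E)+E\max_{i\ge0}\mathsf r_i-1$. Finally,

$$
E\,\mathsf r_i^p\le\exp\bigl(\Lambda'(e^{p\lambda}-1-p\lambda)\bigr)\le\exp(p^2\lambda^2\Lambda'),
$$

and $E\max_i\mathsf r_i\le(\sum_iE\,\mathsf r_i^p)^{1/p}$. ∎

**Proof of Theorem 1.** We may assume $\rho\le1/10$. Put $R=(\kappa\ell^2/N)^{1/3}$, so that $R\le n^{-1/2}$.

*Step 1: reduction to a local score.* For $\mathcal L_{D,h}$, put $m=\kappa n$ and replace $h$ by $\min\{h,R\}$. For $\mathcal L_{M,m}$, put $h=\min\{R,(m\ell^4/(nN))^{1/3}\}$. In both cases

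$$
\Lambda:=nNh^3\le\min\{\kappa n\ell^2,\ m\ell^4\}.
$$

We claim that w.h.p. the minimizers of the original loss are exactly the maximizers of $\Phi=\Phi_{m,h}$. This is immediate for the distance type when $h$ is unchanged. Otherwise, by (P2), it suffices to show that optimal packings have $m$ pairs for every $g$.

Suppose first that $h=R$. Each relevant ball of radius $R$ contains at least $c\kappa\ell^2$ reference points, and each ball of radius $2R$ contains at most $C\ell$ source points. So (P3) excludes a smaller packing.

In the remaining case, $m<\kappa n/\ell^2$ and $\Lambda=m\ell^4$. A packing has at most $m/\kappa$ full source points. If an optimal one had fewer than $m$ pairs, (P3) and Lemma 2(a) would give

$$
|Z\cap V(g,h)|\le m+(m/\kappa)\,C(Nh^3+\ell)\le C\Lambda/\ell^2 .
$$

This contradicts the lower bound $c\Lambda/\ell-C\ell$ of Lemma 2(b).

*Step 2: slightly denser clutter rarely wins.* Let $G_0=\{g:\|g\|\le\rho\}$. For $0\le j<J=\lfloor1/(5\rho)\rfloor$, obtain $G_j\subset G$ by following the motions of $G_0$ with translation by $5\rho je_3$. For a point set $W$, write

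$$
M_j(W)=\max_{g\in G_j}\Phi(g;W),\qquad M^*=\max_{1\le j<J}M_j(Z).
$$

The variable $M_j$ depends only on points within $3\rho/2$ of $S+5\rho je_3$. These translates of a 1-Lipschitz graph are at least $5\rho/\sqrt2>3\rho$ apart. Hence the $M_j(Z)$ are independent and identically distributed given $Y$, and $P(M_0(Z)>M^*)\le1/J$.

Put $\Lambda_+=\max\{\Lambda,1\}$ and $\lambda=\ell^{-2}\Lambda_+^{-1/2}$. Let $Z'$ be a Poisson process of intensity $\lambda N$, independent of $(Y,Z)$. Cover $G_0$ by $n^{O(1)}$ subsets $Q_i$ of diameter at most $h_+=(\Lambda_+/(nN))^{1/3}$, and choose $g_i\in Q_i$.

For fixed $Y$ and $v$, the event $\{\sup_{Q_i}\Phi>v\}$ is increasing and is determined by the points in $V(g_i,2h_+)$. This set has volume at most $34\Lambda_+/N$. Lemma 4 with $p=\ell^2$ therefore gives

$$
P(M_0(Z\cup Z')>v\mid Y)\le P(M_0(Z)>v\mid Y)+O(1/\ell),
$$

uniformly in $v$ and $Y$. Given $Y$, the variable $M^*$ is independent of each of these two maxima. Thus

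$$
P\bigl(M_0(Z\cup Z')>M^*\bigr)\le10\rho+o(1).\tag{3}
$$

*Step 3: in case (a), $Z'$ helps more than the inliers.* Here $\Lambda\ge\ell^{25}$ and $m\ge\ell^{25}$. By (P1) and Lemma 2(c), w.h.p.

$$
M_0(X)\le M_0(Z)+Ch(n^2h^2+\ell).\tag{4}
$$

Choose $g$ and a packing $\pi$ attaining $M_0(Z)$, as functions of $(Y,Z)$. Put $s=h/\ell^2$, and call a pair *short* if its length is less than $s$. By Lemma 2(b), $\pi$ has at most $C(\Lambda\ell^{-6}+\ell)\le m/4$ short pairs.

Therefore at least $n/2$ source points have at most $\kappa/2$ short pairs each. By Lemma 2(a), they include at least $cn/\ell$ points at mutual distance at least $s$. The open balls of radius $s/2$ around their images under $g$ are disjoint.

Each of these balls receives a Poisson number of points of $Z'$, with mean $\theta=\lambda N\pi s^3/6\le\kappa/4$. Keep up to $\lceil\kappa/2\rceil$ points in each ball. The number kept in one ball has mean at least $\theta/2$ and variance at most $\theta$. By Chebyshev's inequality, w.h.p. we keep at least

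$$
q=\lfloor c\sqrt\Lambda\,\ell^{-9}\rfloor
$$

points in total. Note that $q\to\infty$ and $q\le m/4$.

Insert $q$ of these points into $\pi$ one at a time, each paired with the center of its ball. Before an insertion, make room as follows.

- If that source point is full, delete one of its original pairs that is not short. One exists because its short and previously inserted pairs number at most $\kappa-1$.
- Otherwise, if the packing already has $m$ pairs, delete any original pair that is not short. One exists because the short and inserted pairs number at most $m/2$.

An inserted pair has weight at least $h-s/2$, and a deleted pair has weight at most $h-s$. Hence w.h.p.

$$
M_0(Z\cup Z')\ge M_0(Z)+qs/2\ge M_0(Z)+ch\sqrt\Lambda\,\ell^{-11}.\tag{5}
$$

We have $\sqrt\Lambda\,\ell^{-11}\ge\ell^{3/2}$. The assumption on $N$ also gives

$$
\frac{\Lambda}{(n^2h^2)^2}=\frac N{n^3h}\ge\frac N{n^3R}\ge\ell^{23}.
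$$

So the gain in (5) exceeds the gain in (4), and $M_0(Z\cup Z')>M_0(X)$ w.h.p. If some maximizer of $\Phi(\cdot;X)$ lies in $G_0$, then $M_0(X)\ge M^*$ by monotonicity. Now (3) proves (a).

*Step 4: in case (b), $Z'$ can contain the inliers.* Here $\Lambda_+\le\ell^{29}$, so $\lambda N/n\ge n\ell^4$. Draw $\varphi$ from the prior of Sec. A.2 with flat weights. Write $Z'$ as a union of $n$ independent Poisson processes, each of intensity $\lambda N/n$.

Let $p_i$ be the density of the $i$-th inlier given $Y$ and the earlier inliers. Let $p_i^-$ be its restriction to locations of level at most $k_1$. By (2) and (P4),

$$
\int p_i^-\ge1-C/(n\ell),\qquad p_i^-\le n\ell^2 .
$$

Thin the $i$-th process to intensity $\ell^2p_i^-$ and choose a uniformly random surviving point. Its law is within $C/(n\ell)+e^{-\ell^2/2}$ of $p_i$ in total variation. Doing this successively couples the variables so that $I\subset Z'$ w.h.p., with $Z'$ still independent of $(Y,Z)$.

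If all maximizers of $\Phi(\cdot;X)$ lie in $G_0$, then $M_0(X)>M^*$. On the event $I\subset Z'$, this implies $M_0(Z\cup Z')>M^*$. By (3), the bound in (b) holds on average over the prior, and hence for some $\varphi\in\mathcal F_0$. ∎

### A.4 The Proofs of Theorems 2 and 4

**Lemma 5.** Let the surface be $K$-rigid and $n^{-1}\le h\le n^{-1/2}$.

(a) With probability at least $1-C_K\bigl(\sqrt{N/(n^3h)}+(nh)^{-2}\bigr)$, we have $T_h(g)<T_h(g^*)$ for all $g\in G$ with $2Kh\le d(g,g^*)\le8Kh$.

(b) If $h\ge n^{-5/6}$ and $N\le cn^3h/\ell$, then w.h.p. the same inequality holds for all $g\in G$ with $d(g,g^*)\ge2Kh$.

**Proof.** We split $T_h$ into its inlier and clutter parts. By Lemma 3 with $s=h/2$, the inlier part at $g^*$ is at least $n^2h^2/576$, except with probability $C/(nh)^2$.

Take an $h/2$-net inside the set of competing motions. It has size $C_K$ in (a) and $n^{O(1)}$ in (b). Rigidity gives $\omega^*(g',2h)\le\eta$ at each net point $g'$. Except with probability $e^{-cn}$, at most $2\eta n$ balls of $V(g',3h/2)$ meet $g^*S$. The number of inliers in this set then has conditional mean at most $15\eta n^2h^2$. It exceeds $30\eta n^2h^2$ with probability at most $e^{-cn^2h^2}$.

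Outside these exceptional events, the inlier part at $g^*$ exceeds that at every competing motion by at least $10^{-3}n^2h^2$.

For the clutter part, condition on $Y$ and write $f_g(x)=(1-\operatorname{dist}(x,gY)/h)_+$. The mean $N\int f_g$ does not depend on $g$. Put

$$
W(g)=\sum_{x\in Z}f_g(x)-N\int f_g,\qquad\Lambda=nNh^3 .
$$

We have $|f_g-f_{g'}|\le d(g,g')/h$, and this difference is supported on a set of volume at most $C\Lambda/N$. Bernstein's inequality gives

$$
P\Bigl(|W(g)-W(g')|>C\,\frac{d(g,g')}h\,\bigl(\sqrt{\Lambda v}+v\bigr)\Bigr)\le2e^{-v}.
$$

For (a), chain through nets of mesh $2^{-i}h$, which have size $C_K2^{6i}$. This yields

$$
E\sup_{d(g,g^*)\le8Kh}|W(g)-W(g^*)|
\le C_K\sum_{i\ge1}2^{-i}\bigl(\sqrt{\Lambda i}+i\bigr)\le C_K(\sqrt\Lambda+1).
$$

Markov's inequality at level $10^{-3}n^2h^2$ proves (a).

For (b), apply Bernstein's inequality to $W(g)$ on a net of mesh $n^{-10}$. W.h.p.
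$$
\sup_G|W|\le C\bigl(\sqrt{\Lambda\ell}+\ell\bigr),
$$
which is less than $10^{-4}n^2h^2$ under the stated conditions. ∎

**Proof of Theorem 4.** By Lemma 2(a), w.h.p. every ball of radius $h_0$ contains at most $n$ reference points. Thus (1) holds at every stage. Lemma 5(b) gives $d(\hat g_0,g^*)\le2Kh_0$ w.h.p.

Suppose that $d(\hat g_{j-1},g^*)\le2Kh_{j-1}$. The next search region then contains $g^*$ and lies within $8Kh_j$ of it. On the event of Lemma 5(a), we obtain $d(\hat g_j,g^*)\le2Kh_j$.

The failure probabilities form two geometric series, with total at most $C_K(D^{-1/2}+D^{-2})$. Choose $D$ to make this less than $\varepsilon/2$. The last scale is less than $2D(N/n^3+1/n)$, which gives the claim. ∎

**Proof of Theorem 2(b).** By Lemma 2(a), w.h.p. every ball of radius $h$ contains at most $C(Nh^3+\ell)\le\kappa$ reference points, so (1) holds. The assumptions imply $h\ge n^{-5/6}$ and $N\le cn^3h/\ell$. Apply Lemma 5(b). ∎

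**Proof of Theorem 2(a).** Call $g$ *wrong* if $d(g,g^*)\ge\rho$. We distinguish two cases.

*Sparse clutter: $N\le n^{3/2}\ell^{-4}$.* The Ajtai–Komlós–Tusnády theorem [16] bounds the expected optimal matching cost of two uniform $n$-point samples in the unit square by $C\sqrt{n\ell}$. Lifting the matching to $S$ and using Markov's inequality gives $\mathcal L_{M,n}(g^*)<\sqrt n\,\ell/2$ w.h.p.

Put $s=\ell/\sqrt n$. By Lemma 2(b,c) and the overlap assumption, $|X\cap V(g,s)|=o(n)$ for all wrong $g$. At least half the pairs of any packing of size $n$ therefore have length at least $s$. Hence $\mathcal L_{M,n}(g)\ge\sqrt n\,\ell/2$.

*Dense clutter: $N>n^{3/2}\ell^{-4}$.* Put $r=N^{-1/3}$ and $R=r\ell^3$. By Lemma 2(a), each relevant ball of radius $R$ contains at least $c\ell^9$ clutter points. Each ball of radius $2R$ contains at most $C\ell^{26/3}$ source points. By (P2) and (P3), w.h.p. $\mathcal L_{M,n}=nR-\Phi$ throughout $G$, where $\Phi=\Phi_{n,R}$.

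Given $Y$, the mean of $\Phi(g;Z)$ does not depend on $g$. Divide space into cubes of side $R$, and let $n_Q$ count the points of $gY$ at distance less than $R$ from the cube $Q$. Then $\max_Qn_Q\le C\ell^9$ and $\sum_Qn_Q\le27n$.

Deleting those $n_Q$ source points lowers the score by at most $Rn_Q$, and leaves a score that does not depend on $Z\cap Q$. So changing $Z\cap Q$ changes $\Phi$ by at most $Rn_Q$. The score is also $n$-Lipschitz in $g$. The bounded-difference inequality on a net of mesh $n^{-10}$ gives, w.h.p.,

$$
\sup_{g\in G}|\Phi(g;Z)-\Phi(g^*;Z)|\le Cr\sqrt n\,\ell^8.\tag{6}
$$

Next apply Lemma 3 with $s=r/\ell^2$, selecting the pairs independently of $Z$. For each selected $y$, the probability that $Z$ has a point within $2s$ of $g^*y$ is $O(\ell^{-6})$. By Markov's inequality, w.h.p. at least half the selected points have no such clutter point. In an optimal packing for $Z$, reassign these source points to their inliers. Each reassignment gains at least $s$, so

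$$
\Phi(g^*;X)\ge\Phi(g^*;Z)+cn^2r^3\ell^{-6}.\tag{7}
$$

For all wrong $g$, property (P1) and Lemma 2(c) give

$$
\Phi(g;X)-\Phi(g;Z)\le Cn^2R^3\bigl(R^\gamma+\ell/n\bigr)+CR\ell=o(n^2r^3\ell^{-6}).\tag{8}
$$

Since $N\le n^{9/4}\ell^{-22}$, the gain in (7) exceeds the bound in (6) by a factor of at least $cn^{3/2}r^2\ell^{-14}\ge c\ell^{2/3}$. Combining (6)–(8), every wrong motion has a smaller score than $g^*$. ∎
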